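\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Lap}{\mathcal{L}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\bf Treatment Effects under Additive Hazards Models with Unmeasured Confounding: Identification and the Exact Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for estimating a hazard difference from observational data ask for a good model of the outcome, a good model of the treatment, or an auxiliary variable such as an instrument. We show that the additive hazards model needs none of these. When covariate effects are constant in time, overlap alone identifies the treatment effect from the follow-up times in the two arms, even if no confounder is recorded. We also find the exact cost. Suppose that the odds of treatment lie in $[1/\Gamma,\Gamma]$ and that a fraction at least $e^{-H}$ of each arm is at risk at the end of follow-up $\tau$. Then the minimax absolute error is
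\[
\{1+o(1)\}\,\frac{\log\Gamma}{\tau}\sqrt{\frac{8H}{\pi\log n}} .
\]
It is attained by the midpoint of a confidence set that is defined by linear inequalities and is valid in finite samples. The risk is the same for fully recorded, dense linear and logistic models with $p\gg n^2$ covariates. Finally, we determine the minimax rate given working models of known accuracy. The usual product condition on their errors is necessary for root-$n$ estimation, but the product is not a floor for the estimation error.
\end{abstract}

\section{Introduction}

Registries and insurance claims make it possible to compare treatments in very large groups of patients. The difficulty is confounding by health status, which is recorded in thousands of codes or not at all. Hou, Bradic and Xu (2023) studied this problem under the additive hazards model of Lin and Ying (1994). They obtained root-$n$ inference on the hazard difference when all confounders are recorded and the outcome and treatment models are sparse enough. Neither requirement is easy to defend in an application. We ask what can be learned about the treatment effect when both are dropped.

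One would expect the answer to be a range of values that does not shrink with the sample size. A confounder that adds a constant to the hazard acts exactly as the treatment does. In a linear regression, the corresponding ambiguity cannot be resolved with any amount of data.

Under additive hazards it can be resolved, because a hazard is nonnegative. The contribution of the confounders therefore has a lower endpoint, and overlap makes this endpoint the same in both arms. Patients near it are the last to remain at risk, so over a very long follow-up the crude hazard difference approaches the treatment effect. Nonnegativity also makes the ratio of the two at-risk curves an analytic function of time, whatever the baseline hazard. A short study thus determines what a long one would have shown.

Our main result makes this quantitative. In the notation of the abstract, $n$ observations on $[0,\tau]$ are worth, in the minimax sense, knowing the ratio of the at-risk curves at the time
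\begin{equation}\label{eq:An}
A_n=\tau\sqrt{\frac{\pi\log n}{8H}} .
\end{equation}
The minimax risk is asymptotic to $\log\Gamma/A_n$. No sparsity, smoothness, upper bound on the hazard or limit on the number of confounders is assumed.

\subsection{Related work}

Doubly robust estimators of the hazard difference were developed by Dukes et al.\ (2019) and, in high dimensions, by Hou et al.\ (2023). We start from their observation that the factor $e^{\theta Dt}$ removes the effect of treatment on the risk set. Their estimators need one of two working models to be consistent. Unmeasured confounding in this model is usually handled with an instrument (Li et al., 2015; Tchetgen Tchetgen et al., 2015).

For general outcomes, Robins and Ritov (1997) showed that uniformly consistent estimation is impossible when both nuisance functions are unrestricted. In the structure-agnostic framework of Balakrishnan et al.\ (2023), Jin and Syrgkanis (2025) proved that the product of the nuisance errors is a lower bound for the average treatment effect and other functionals. Gu (2026) and Hu and Simchi-Levi (2026) give refined results for partially linear models. Theorems \ref{thm:upper} and \ref{thm:dr} show that the additive hazards model behaves differently.

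The identification argument belongs to the tradition of identification at infinity (Chamberlain, 1986; D'Haultf\oe uille and Maurel, 2013). It also draws on the use of Laplace transforms in frailty models (Elbers and Ridder, 1982; Abbring and van den Berg, 2003), where identification rests on observed regressors or variation in treatment timing. Cai et al.\ (2025) characterize identification without unconfoundedness in general terms. The closest phenomenon we know of is in Howard and Pimentel (2021): with light-tailed outcomes, a rank test can withstand any fixed hidden bias in the limit. There the informative tail is observed. Here it is the tail of a latent hazard, seen through an unknown baseline over a finite period. To our knowledge, the identification result and the minimax results below are new.

We use the modulus of continuity approach of Donoho and Liu (1991). Polyanskiy et al.\ (2017) used complex analysis to evaluate such moduli in mixture problems, and Demanet and Townsend (2019) studied stable analytic extrapolation.

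\subsection{Notation}

Let $T$ and $C$ be the event and censoring times, $D\in\{0,1\}$ the treatment, and $\tau<\infty$ the end of follow-up. The confounders are $W=(Z,U)$, where $Z$ is recorded and $U$ is not. Either part may be absent or of any dimension. We observe $n$ independent copies of $(X,I(T\le C\wedge\tau),D,Z)$, where $X=T\wedge C\wedge\tau$. Write $Y(t)=I(X\ge t)$ and $\pi(W)=\P(D=1\mid W)$. The at-risk curves and their empirical versions are
\[
y_d(t)=\P(D=d,\,X\ge t),\qquad \hat y_d(t)=\frac1n\sum_{i=1}^n I(D_i=d)Y_i(t).
\]
The Laplace transform of a function or measure $f$ is $\Lap f(t)=\int e^{-tu}f(du)$, and $*$ is convolution. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$.

\subsection{Organization}

Section \ref{sec:inf} gives the identification result, the confidence set and the exact minimax risk. Section \ref{sec:dr} brings in working models and compares the outcome with rate double robustness. Section \ref{sec:end} discusses the scope of the results. All proofs are in the Supplementary Materials.

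\section{Inference without adjustment and its guarantees}\label{sec:inf}

\subsection{Identification}

\begin{assumption}\label{as:model}
For unknown functions $\lambda_0$, $G_0$, $g$ and $c$, and for $t\in[0,\tau]$:
\begin{enumerate}
\item[(i)] the hazard of $T$ given $(D,W)$ is $\lambda_0(t)+\theta D+g(W)$;
\item[(ii)] $C\indep(T,D)\mid W$ and $\P(C\ge t\mid W)=G_0(t)e^{-tc(W)}$;
\item[(iii)] $0<\pi(W)<1$ almost surely, and $\P(X\ge\tau)>0$.
\end{enumerate}
\end{assumption}

Part (i) is the first model of Section 6.1 in Hou et al.\ (2023), now allowing unrecorded covariates. Part (ii) holds with $c=0$ under independent censoring. It also allows loss to follow-up whose hazard depends additively on the confounders, recorded or not.

\begin{lemma}\label{lem:rep}
Under Assumption \ref{as:model}, $g(W)+c(W)$ is essentially bounded below. Put $V=g(W)+c(W)-\operatorname{ess\,inf}(g+c)$, $\mu_d(\cdot)=\P(D=d,V\in\cdot)$ and $L_d=\Lap\mu_d$. There is a function $S$ such that, for $t\in[0,\tau]$ and $d=0,1$,
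\begin{equation}\label{eq:rep}
y_d(t)=S(t)e^{-\theta dt}L_d(t),\qquad 0<S(t)e^{-\theta dt}\le1 .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:id}
Under Assumption \ref{as:model}, the ratio $R=y_1/y_0$ has a unique real-analytic continuation from $(0,\tau)$ to $(0,\infty)$, and
\[
\theta=-\lim_{t\to\infty}t^{-1}\log R(t).
\]
In particular, $\theta$ is determined by the law of $(X,D)$, for every $\tau>0$.
\end{theorem}

Overlap is needed, since otherwise $U=D$ is allowed. Nonnegativity matters too. Two shifted Laplace densities have a bounded ratio, so a confounder with that law in each arm would satisfy overlap and imitate a treatment effect exactly. It is excluded only because it makes some hazards negative.

The covariate effect must also be constant in time. To see this, let $U$ be binary with $\pi(0)<\pi(1)$, and let the hazard be $\lambda_0(t)+Uq(t)$. For small $\vartheta>0$, one can choose $q\ge0$ so that $R(t)=R(0)e^{-\vartheta t}$ on $[0,\tau]$. The data then look like a randomized trial with effect $\vartheta$.

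\subsection{A confidence set from linear inequalities}

Uniform guarantees need a quantitative form of Assumption \ref{as:model}(iii). The conditions below correspond to the overlap and at-risk conditions in Assumption 1(ii) of Hou et al.\ (2023).

\begin{assumption}\label{as:quant}
For known $\Gamma>1$ and $H>0$,
\[
\Gamma^{-1}\le\frac{\pi(W)}{1-\pi(W)}\le\Gamma\ \text{ almost surely},\qquad
\P(X\ge\tau\mid D=d)\ge e^{-H},\quad d=0,1 .
\]
\end{assumption}

Let $\mathcal P$ be the class of laws satisfying Assumptions \ref{as:model} and \ref{as:quant}. Let $\mathcal M$ be the set of pairs $(\mu_0,\mu_1)$ of nonnegative measures on $[0,\infty)$ such that, with $L_d=\Lap\mu_d$,
\[
L_0(0)+L_1(0)=1,\qquad \Gamma^{-1}\mu_0\le\mu_1\le\Gamma\mu_0,\qquad L_0(\tau)+L_1(\tau)\ge e^{-H}.
\]
For a law in $\mathcal P$, the pair in Lemma \ref{lem:rep} belongs to $\mathcal M$. Since $R(t)=e^{-\theta t}L_1(t)/L_0(t)$,
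\begin{equation}\label{eq:horizon}
\bigl|\theta+t^{-1}\log R(t)\bigr|\le t^{-1}\log\Gamma\qquad(t>0).
\end{equation}
Taking $t=\tau$ gives $|\theta|\le K_\theta:=(H+2\log\Gamma)/\tau$. The data estimate $R$ directly only up to $\tau$. The following set carries out the extrapolation implicitly.

Put $\delta=\{\log(4/\alpha)/(2n)\}^{1/2}$. Let $\mathcal C_n(\alpha)$ consist of the $\vartheta\in[-K_\theta,K_\theta]$ for which some $(\mu_0,\mu_1)\in\mathcal M$ satisfies
\begin{equation}\label{eq:lp}
\bigl|\hat y_1(t)L_0(t)-e^{-\vartheta t}\hat y_0(t)L_1(t)\bigr|\le\delta\bigl\{L_0(t)+e^{-\vartheta t}L_1(t)\bigr\},\qquad 0\le t\le\tau .
\end{equation}
The baseline hazard has cancelled, and for each $\vartheta$ all constraints are linear in $(\mu_0,\mu_1)$. Let $\hat\theta$ be the midpoint of the infimum and supremum of $\mathcal C_n(1/n)$, or zero if that set is empty. With $A_n$ from \eqref{eq:An}, write
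\[
r_n=\frac{\log\Gamma}{A_n}=\frac{\log\Gamma}{\tau}\sqrt{\frac{8H}{\pi\log n}} .
\]

\begin{theorem}\label{thm:upper}
For every $n$, $\alpha\in(0,1)$ and law in $\mathcal P$, we have $\P\{\theta\in\mathcal C_n(\alpha)\}\ge1-\alpha$. For fixed $\alpha$ or $\alpha=1/n$, the diameter of $\mathcal C_n(\alpha)$ is at most $\{2+o(1)\}r_n$ with probability at least $1-1/n$, uniformly over $\mathcal P$. Moreover,
\[
\sup_{\mathcal P}\E|\hat\theta-\theta|\le\{1+o(1)\}r_n .
\]
\end{theorem}

The set $\mathcal C_n(\alpha)$ is a sensitivity analysis with parameter $\Gamma$ that shrinks to a point for every fixed $\Gamma$. In particular, it gives a test of no effect that is valid under hidden confounding and uniformly consistent against every fixed $\theta\ne0$.

\subsection{The exact minimax risk}

The estimator $\hat\theta$ uses neither the covariates nor the event indicators. No procedure that uses them does better in the worst case, even by a constant factor.

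Let $\mathcal P_{\rm lin}\subset\mathcal P$ be the submodel with no unrecorded confounder, no censoring before $\tau$, $Z\in\{0,1\}^p$, and
\[
g(Z)=\beta^\top Z,\qquad \logit\pi(Z)=\gamma^\top Z .
\]
This is the main model of Hou et al.\ (2023) without sparsity.

\begin{theorem}\label{thm:main}
Fix $\Gamma>1$, $H>0$ and $\tau>0$. As $n\to\infty$,
\[
\inf_{\tilde\theta}\sup_{\mathcal P}\E|\tilde\theta-\theta|=\{1+o(1)\}\,\frac{\log\Gamma}{\tau}\sqrt{\frac{8H}{\pi\log n}},
\]
where the infimum is over all estimators. The same holds for $\mathcal P_{\rm lin}$ if $p/n^2\to\infty$. For each $\epsilon>0$, any interval with coverage $1-\alpha$ over $\mathcal P$ has length at least $(2-\epsilon)r_n$ with probability at least $1-2\alpha-o(1)$ under some law in $\mathcal P$.
\end{theorem}

Both bounds come from one comparison of slopes. Two competing explanations of the data give an analytic function that is of order $n^{-1/2}$ on $[0,\tau]$. Move left from a distant time $A$. Smallness on $[0,\tau]$ lowers the bound on the logarithm of its modulus at rate $\pi\tau\log n/(4A^2)$. The two unknown frailty laws can raise it at rate at most $2H/\tau$. These rates are equal at $A=A_n$. Before $A_n$, the two explanations must agree. Beyond $A_n$, we construct explanations that disagree by solving a $\bar\partial$-equation.

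\section{Beyond rate double robustness}\label{sec:dr}

Suppose now that working models $\hat\pi(Z)$ and $\hat g(Z)$ are available. We treat them as fixed, as when they are fitted on an independent sample, and assume $1/K\le\hat\pi\le1-1/K$ and $|\hat g|\le K$. For $\epsilon_\pi,\epsilon_g\in(0,1]$, let $\mathcal Q$ be the class of laws satisfying Assumption \ref{as:model}, the at-risk bound in Assumption \ref{as:quant}, and
\[
|\logit\pi(W)-\logit\hat\pi(Z)|\le\epsilon_\pi,\qquad |g(W)+c(W)-\hat g(Z)|\le\epsilon_g\quad\text{almost surely}.
\]
The first condition has the form of the sensitivity model of Tan (2006). The errors may come from estimation, misspecification or omitted confounders. Define
\[
k(\delta)=\max\{k\in\mathbb N:\ k\ge1,\ \epsilon_\pi(\epsilon_g/k)^k\ge\delta\},\qquad k_n=k(n^{-1/2}),
\]
with $k(\delta)=1$ if the set is empty.

We use the balancing weights $w^1=D\{1-\hat\pi(Z)\}$ and $w^0=(1-D)\hat\pi(Z)$ of Hou et al.\ (2023). Put $y_d^w(t)=\E\{w^de^{t\hat g(Z)}Y(t)\}$, with empirical version $\hat y^w_d$. Choose a law in $\mathcal Q$ that minimizes $\max_d\sup_{t\le\tau}|\hat y_d^w(t)-y_d^w(t)|$ to within $n^{-1/2}$, and let $\check\theta$ be its treatment effect.

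\begin{theorem}\label{thm:dr}
Suppose $H\ge(2K+4)\tau$. With constants depending only on $(K,H,\tau)$,
\[
\inf_{\tilde\theta}\sup_{\mathcal Q}\E|\tilde\theta-\theta|\ \asymp\ \frac1{\sqrt n}+\frac{\epsilon_\pi\epsilon_g}{k_n},
\]
and $\check\theta$ attains this rate. The lower bound also holds without unrecorded confounders, for any fixed atomless law of $Z$.
\end{theorem}

If the errors are fixed, then $k_n\sim\log n/(2\log\log n)$. Both working models are then wrong, and yet $\check\theta$ is uniformly consistent at the optimal rate $\log\log n/\log n$. This is faster than $r_n$ because the unexplained hazard is now bounded above.

At the other extreme, $k_n$ is bounded when $\epsilon_g$ decays as a power of $n$, and the product rate is optimal. In general $k_n\le 1+\log_2(1\vee\sqrt n\,\epsilon_\pi\epsilon_g)$. Root-$n$ estimation over $\mathcal Q$ is therefore possible if and only if $\epsilon_\pi\epsilon_g=O(n^{-1/2})$. So the order of the product condition of Hou et al.\ (2023) cannot be relaxed on the strength of nuisance accuracy alone.

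The errors here are measured in supremum norm. The lower bound carries over to root-mean-square errors, but we do not claim the gain $1/k_n$ in that case.

\section{Concluding Remarks}\label{sec:end}

In the additive hazards model with overlap, adjustment for confounders governs the speed at which the treatment effect is learned, but is not needed to learn it. Without adjustment the speed is very slow. For $n=50{,}000$ and $H=1$, the asymptotic formula gives $A_n\approx2\tau$, which halves the bound \eqref{eq:horizon} available at $t=\tau$. Theorem \ref{thm:main} shows that this slowness belongs to the problem and not to the method. Good covariates and instruments keep their practical value.

The results also show how strong an assumption it is that covariate effects are constant in time. They do not cover time-varying effects or censoring that depends on covariates in an arbitrary way, both of which the score of Hou et al.\ (2023) accommodates when the propensity model is correct. We have not determined the exact constant in Theorem \ref{thm:dr}, or the risk over $\mathcal P_{\rm lin}$ when $n\lesssim p\lesssim n^2$.

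\section*{References}
{\small\parindent0pt\parskip3pt
Abbring, J. H. and van den Berg, G. J. (2003). The nonparametric identification of treatment effects in duration models. \emph{Econometrica} 71, 1491--1517.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Cai, Y., Kalavasis, A., Mamali, K., Mehrotra, A. and Zampetakis, M. (2025). What makes treatment effects identifiable? Characterizations and estimators beyond unconfoundedness. arXiv:2506.04194.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{J. Econometrics} 32, 189--218.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. \emph{Found. Comput. Math.} 19, 297--331.

D'Haultf\oe uille, X. and Maurel, A. (2013). Another look at the identification at infinity of sample selection models. \emph{Econometric Theory} 29, 213--224.

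Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.

Dukes, O., Martinussen, T., Tchetgen Tchetgen, E. J. and Vansteelandt, S. (2019). On doubly robust estimation of the hazard difference. \emph{Biometrics} 75, 100--109.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Rev. Econom. Stud.} 49, 403--409.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

H\"ormander, L. (1990). \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland.

Hou, J., Bradic, J. and Xu, R. (2023). Treatment effect estimation under additive hazards models with high-dimensional confounding. \emph{J. Amer. Statist. Assoc.} 118, 327--342. Section numbers refer to arXiv:1907.00287.

Howard, S. R. and Pimentel, S. D. (2021). The uniform general signed rank test and its design sensitivity. \emph{Biometrika} 108, 381--396.

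Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Li, J., Fine, J. and Brookhart, A. (2015). Instrumental variable additive hazards models. \emph{Biometrics} 71, 122--130.

Lin, D. Y. and Ying, Z. (1994). Semiparametric analysis of the additive risk model. \emph{Biometrika} 81, 61--71.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. \emph{Proc. Conference on Learning Theory}.

Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.

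Tan, Z. (2006). A distributional approach for causal inference using propensity scores. \emph{J. Amer. Statist. Assoc.} 101, 1619--1637.

Tchetgen Tchetgen, E. J., Walter, S., Vansteelandt, S., Martinussen, T. and Glymour, M. (2015). Instrumental variable estimation in a survival context. \emph{Epidemiology} 26, 402--410.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\par}

\newpage
\appendix
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}
\renewcommand\theequation{A.\arabic{equation}}
\renewcommand\thelemma{A\arabic{lemma}}
\setcounter{equation}{0}
\setcounter{lemma}{0}

Appendix \ref{app:main} proves the results of the main text. It relies on four lemmas, which are stated and proved in Appendix \ref{app:aux}.

\section{Proof of the main results}\label{app:main}

\subsection{Proof of Lemma \ref{lem:rep} and Theorem \ref{thm:id}}

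By Assumption \ref{as:model}, for both values of $d$ and almost every $W$,
\[
\P(X\ge t\mid D=d,W)=G_0(t)e^{-\int_0^t\lambda_0}\,e^{-\theta dt}\,e^{-t\{g(W)+c(W)\}} .
\]
The factor $G_0(t)e^{-\int_0^t\lambda_0}$ is positive because $\P(X\ge\tau)>0$. The left side is at most one, so $g+c$ is essentially bounded below. The right side can thus be written as $S(t)e^{-\theta dt}e^{-tV}$. Since $\operatorname{ess\,inf}V=0$, we get $S(t)e^{-\theta dt}\le1$. Integration over $W$ gives \eqref{eq:rep}.

Each $L_d$ is analytic on $\Re t>0$ and positive on $(0,\infty)$, so $e^{-\theta t}L_1(t)/L_0(t)$ is the continuation of $R$. By overlap, $\mu_d[0,\epsilon]>0$ for every $\epsilon>0$. The bounds $\mu_d[0,\epsilon]e^{-\epsilon t}\le L_d(t)\le1$ give $t^{-1}\log L_d(t)\to0$, which proves Theorem \ref{thm:id}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

\subsubsection*{Step 1: coverage}
The curve $y_d$ is the tail function of the variable equal to $X$ if $D=d$ and to $-1$ otherwise. The Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990) gives
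\begin{equation}\label{eq:dkw}
\P\Bigl(\max_d\sup_t|\hat y_d(t)-y_d(t)|>x\Bigr)\le4e^{-2nx^2}.
\end{equation}
The true measures satisfy $y_1L_0=e^{-\theta t}y_0L_1$. Hence \eqref{eq:lp} holds at $\vartheta=\theta$ with probability at least $1-\alpha$.

\subsubsection*{Step 2: diameter and risk}
We have $y_0(\tau)\ge e^{-H}/(1+\Gamma)$. By \eqref{eq:dkw}, for large $n$, $\hat y_0(\tau)$ is at least half this bound with probability at least $1-1/n$. On that event take $\vartheta\ge\vartheta^*$ in $\mathcal C_n(\alpha)$, with transforms $L_d$ and $L_d^*$. Then
\[
\hat y_0\,(e^{-\vartheta t}L_1L_0^*-e^{-\vartheta^*t}L_1^*L_0)
=(\hat y_1L_0^*-e^{-\vartheta^*t}\hat y_0L_1^*)L_0-(\hat y_1L_0-e^{-\vartheta t}\hat y_0L_1)L_0^* .
\]
With $\Delta=\vartheta-\vartheta^*$, it follows that $|e^{-\Delta t}L_1L_0^*-L_1^*L_0|\lesssim\delta$ on $[0,\tau]$. Lemma \ref{lem:extra} with $\ell=\{1/2+o(1)\}\log n$ gives $\Delta\le\{2+o(1)\}r_n$.

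Consequently $|\hat\theta-\theta|\le\{1+o(1)\}r_n$ with probability at least $1-2/n$. The error never exceeds $2K_\theta$, so the risk bound follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The upper bound is Theorem \ref{thm:upper}. For the lower bound, we build two laws in $\mathcal P$ that cannot be told apart and whose effects differ by almost $2r_n$. Both have a scalar unrecorded confounder and no censoring before $\tau$.

Fix $0<\eta<\min\{1/4,\log\Gamma,H/(2\tau)\}$ and put $m=H/\tau-2\eta$. Take $A\asymp\sqrt{\log n}$, $c_0$, $\psi$ and $\mathcal N$ from Lemma \ref{lem:cut}. We may assume that $\mathcal N$ is bounded and lies in $\Re t>-\eta/8$. Set
\[
B=\sqrt A,\qquad \Delta=2(\log\Gamma-\eta)/A,\qquad \rho=\Gamma e^{-\eta},\qquad \kappa=e^{-Am+c_0A/2}.
\]
Throughout, $n$ is large and constants may depend on $\eta$. Note that $A\Delta$ is constant and $B\Delta\to0$.

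\subsubsection*{Step 1: a density that hides a shift, except at its edge}
Define
\begin{gather*}
a(u)=e^{A(u-m)}I(0\le u\le m)+e^{-B(u-m)}I(u>m),\\
f(u)=e^{A(u-m)}I(-\Delta\le u<0),\qquad j(u)=\kappa e^{-B(u+\Delta)}I(u\ge-\Delta).
\end{gather*}
The slope of $\log(a+f)$ on its support lies in $[-B,A]$. So, for all $u$,
\begin{equation}\label{eq:shift}
e^{-A\Delta}a(u)\le(a+f)(u-\Delta)\le e^{B\Delta}a(u),\qquad\text{and also}\quad 0\le f\le2e^{-c_0A/2}j .
\end{equation}
Direct integration gives
\begin{equation}\label{eq:bezout}
e^{-mt}=\frac{(A-t)(B+t)}{A+B}\,\Lap a(t)+\frac{B+t}{A+B}\,e^{-Am},\qquad \Lap j(t)=\frac{\kappa e^{\Delta t}}{B+t}.
\end{equation}
If the confounder had density $a$ among controls and $(a+f)(\cdot-\Delta)$ among the treated, an effect $-\Delta$ would show only through the edge term $f$. This term is small, but much larger than $n^{-1/2}$.

\subsubsection*{Step 2: cancelling the edge}
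Let $v=f*\psi$. It vanishes below $-\Delta$, and Lemma \ref{lem:cut} gives
\[
|v(u)|+|v'(u)|\le e^{-c_0A}\min\{e^{A(u-m)},\,e^{Am-\eta u/2}\}.
\]
Let $\zeta$ be smooth, rising from $0$ at $m$ to $1$ at $m+1/A$, with $|\zeta'|\lesssim A$. Put $v_1=(1-\zeta)v$ and $v_2(u)=(\zeta v)(u+m)$. Then $v_2$ is $C^1$, vanishes for $u\le0$, and $\Lap v=\Lap v_1+e^{-mt}\Lap v_2$. Define
\[
h_1=-v_1-\frac{e^{-Am}}{A+B}(Bv_2+v_2'),\qquad h_2(u)=\frac{\kappa}{A+B}(Av_2-v_2')(u+\Delta).
\]
Both vanish below $-\Delta$. Write $w_b(u)=\min\{e^{A(u-m)},e^{-b(u-m)}\}$. The bound on $v$ gives $|v_1|\lesssim e^{-c_0A}w_{\eta/2}$ and $|v_2|+|v_2'|\lesssim Ae^{Am-c_0A}w_{\eta/2}$. Therefore
\begin{equation}\label{eq:hsmall}
|h_1|+|h_2|\lesssim Ae^{-c_0A/2}\,w_{\eta/2}.
\end{equation}
Since $\Lap(v_2')=t\Lap v_2$, the identities \eqref{eq:bezout} yield $\Lap h_1\,\Lap j-\Lap h_2\,\Lap a=-\Lap v\,\Lap j$. Hence the functions
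\[
R_1=1+\frac{\Lap(f+h_1)}{\Lap a},\qquad R_2=1+\frac{\Lap(f+h_1+h_2)}{\Lap(a+j)}
\]
satisfy
\begin{equation}\label{eq:diff}
R_1-R_2=\frac{\Lap f\;\Lap j\;(1-\Lap\psi)}{\Lap a\;\Lap(a+j)} .
\end{equation}

\subsubsection*{Step 3: overlap}
To dominate the right tails of $h_1$ and $h_2$, we convolve everything with the measure $Q$ consisting of a unit mass at zero plus the density $A^{-1}e^{-\eta u/4}I(u>0)$. This leaves ratios of Laplace transforms unchanged. Treating $u\le m$ and $u>m$ separately gives
\[
w_{\eta/2}*Q\lesssim w_{\eta/4},\qquad a*Q\gtrsim A^{-2}w_{\eta/4}\ \text{ on }[0,\infty).
\]
For the second bound at $u>m$, use only the mass of $a$ on $[m-1/A,m]$. In addition, $j\gtrsim w_{\eta/4}$ on $[-\Delta,0]$, and $w_{\eta/4}(u-\Delta)\lesssim w_{\eta/4}(u)$. Define
\begin{align*}
a_{1,0}&=a*Q, & a_{1,1}(u)&=\rho\,\{(a+f+h_1)*Q\}(u-\Delta),\\
a_{2,0}&=(a+j)*Q, & a_{2,1}&=\rho\,(a+j+f+h_1+h_2)*Q .
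\end{align*}
The first pair is supported on $[0,\infty)$ and the second on $[-\Delta,\infty)$. By \eqref{eq:shift}, \eqref{eq:hsmall} and the bounds just given, uniformly on these supports,
\[
\Gamma^{-1}e^{\eta}-o(1)\le\frac{a_{1,1}}{a_{1,0}}\le\Gamma e^{-\eta}+o(1),\qquad \frac{a_{2,1}}{a_{2,0}}=\Gamma e^{-\eta}+o(1).
\]
For $i=1,2$, let $(D,U)$ have density proportional to $a_{i,d}(u)$ under $P_i$. Both laws satisfy the overlap condition.

\subsubsection*{Step 4: the observed laws}
Uniformly on $\mathcal N$, we have $\Lap a=\{1+o(1)\}e^{-mt}/B$ and $\Lap Q=1+o(1)$, while the transforms of $f$, $j$, $h_1$ and $h_2$ are exponentially small in $A$. Thus $R_i=1+o(1)$. By \eqref{eq:diff} and Lemma \ref{lem:cut}, $|R_1-R_2|\le n^{-(1+\eta)/2}$ on $\mathcal N$. Cauchy's estimate extends these approximations, up to constants, to first derivatives on $[0,\tau]$.

Let the hazard be
\[
\eta+U-\Delta D\ \text{ under }P_1,\qquad
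\eta+\frac{d}{dt}\log\frac{\Lap(a+j)(t)}{\Lap a(t)}+U\ \text{ under }P_2 .
\]
Both are at least $\eta-o(1)>0$. The treatment effects are $-\Delta$ and $0$. Under both laws the controls have survival curve $S_0(t)=e^{-\eta t}\Lap(a*Q)(t)/\Lap(a*Q)(0)$, and under $P_i$,
\[
y_0(t)=\frac{S_0(t)}{1+\rho R_i(0)},\qquad y_1(t)=\rho R_i(t)\,y_0(t).
\]
Now $S_0\to e^{-(m+\eta)t}$ in $C^1[0,\tau]$. So the at-risk probability at $\tau$ in each arm tends to $e^{-H+\eta\tau}$, and $P_1,P_2\in\mathcal P$.

The law of one observation consists of the densities $-y_d'$ on $[0,\tau)$ and the atoms $y_d(\tau)$. These are bounded away from zero, and differ between $P_1$ and $P_2$ by $O(n^{-(1+\eta)/2})$. The $\chi^2$-divergence for one observation is therefore $O(n^{-1-\eta})$. The total variation distance between the two samples tends to zero.

\subsubsection*{Step 5: conclusion}
Le Cam's two-point bound shows that the minimax risk is at least $\{1-o(1)\}\Delta/2$. Here
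\[
\frac{\Delta}{2r_n}=\frac{\log\Gamma-\eta}{\log\Gamma}\cdot\frac{A_n}{A},\qquad
\frac{A^2}{A_n^2}=\frac{(1+\eta)(1+3\eta)(\tau+2\eta)H}{m\tau^2},
\]
and both ratios tend to one as $\eta\downarrow0$. An interval with coverage $1-\alpha$ contains both $0$ and $-\Delta$ with $P_2$-probability at least $1-2\alpha-o(1)$. This proves the statement on intervals.

For $\mathcal P_{\rm lin}$, let $Z$ be uniform on the $p$ coordinate vectors and independent of all other variables, and apply Lemma \ref{lem:hide}. Every function of this $Z$ is linear. The resulting random laws thus have a linear hazard and a logistic propensity, and they satisfy overlap. Their at-risk probabilities in each arm are ratios of averages of $p$ independent bounded variables, with denominators at least $1/(1+\Gamma)$. These probabilities exceed $e^{-H}$ with probability tending to one. Conditioning on that event gives two priors on $\mathcal P_{\rm lin}$, with effects $-\Delta$ and $0$, whose mixtures are at total variation distance $o(1)$. The same lower bound follows. \qed

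\subsection{Proof of Theorem \ref{thm:dr}}

Constants in this proof depend only on $(K,H,\tau)$.

\subsubsection*{Step 1: modulus of continuity}
Let $V=g+c-\hat g\in[-\epsilon_g,\epsilon_g]$ and $L_d(t)=\E(w^de^{-tV})$. The weights are such that the measures underlying $L_1$ and $L_0$ have density ratio in $[e^{-\epsilon_\pi},e^{\epsilon_\pi}]$. As in Lemma \ref{lem:rep}, $y_d^w=S(t)e^{-\theta dt}L_d$. On $[0,\tau]$, the functions $y_d^w$, $L_d$ and $Se^{-\theta dt}$ are bounded above and away from zero.

Take two laws in $\mathcal Q$ whose weighted curves differ by at most $\delta$, marking the second by a star, with $\Delta=\theta-\theta^*\ge0$. We claim that
\begin{equation}\label{eq:mod}
\Delta\lesssim\delta+\epsilon_\pi\epsilon_g/k(\delta).
\end{equation}
The derivative of $\log(L_1/L_0)$ is a difference of means of $V$ under two probability measures with density ratio in $[e^{-2\epsilon_\pi},e^{2\epsilon_\pi}]$. It is therefore $O(\epsilon_\pi\epsilon_g)$. Comparing the increments of $\log(y_1^w/y_0^w)$ over $[0,\tau]$ gives $\Delta\lesssim\delta+\epsilon_\pi\epsilon_g$. This proves \eqref{eq:mod} when $k=k(\delta)$ is at most a constant $k_0\ge1$.

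Let $k>k_0$. Then $\delta\le\epsilon_\pi(\epsilon_g/k)^k$ and $\Delta\lesssim\epsilon_\pi\epsilon_g$. The entire function $F=e^{-\Delta t}L_1L_0^*-L_1^*L_0$ satisfies $|F|\lesssim\delta$ on $[0,\tau]$. Since $|L_1-L_0|\lesssim\epsilon_\pi e^{\epsilon_g|t|}$ under either law, we also have $|F(t)|\lesssim\epsilon_\pi e^{C_1\epsilon_g|t|}$ on $\mathbb C$.

Substitute $t(z)=\tau/2+\tau(z+1/z)/4$, which maps the unit circle onto $[0,\tau]$. Put $z_0=bk/\epsilon_g$, for a small constant $b\le1/e$, and take $k_0>1/b$. Then $A=t(z_0)$ lies in $[\tau z_0/4,\tau z_0]$. Apply Hadamard's three-circle theorem with radii $1$, $z_0$ and $ez_0$. As $\log(ez_0)\le\log(k/\epsilon_g)$,
\[
|F(A)|\lesssim\epsilon_\pi e^{C_1e\tau bk}(\delta/\epsilon_\pi)^{1/\log(ez_0)}\le\epsilon_\pi e^{C_1e\tau bk-k}.
\]
Also $L_0(A)L_0^*(A)\gtrsim e^{-2\tau bk}$. Choosing $b$ small and then $k_0$ large gives
\[
\Bigl|e^{-\Delta A}\frac{L_1(A)}{L_0(A)}-\frac{L_1^*(A)}{L_0^*(A)}\Bigr|\le\frac{\epsilon_\pi}{10}.
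\]
Both ratios lie in $[e^{-\epsilon_\pi},e^{\epsilon_\pi}]$, so $\Delta A\le3\epsilon_\pi$. This proves \eqref{eq:mod}.

\subsubsection*{Step 2: risk of $\check\theta$}
The variables $w^de^{t(\hat g-K)}Y(t)$ are bounded and nonincreasing in $t$, so they form a VC-subgraph class. By Theorem 2.14.1 of van der Vaart and Wellner (1996), $\hat\delta=\max_d\sup_t|\hat y_d^w-y_d^w|$ has mean $O(n^{-1/2})$. The fitted and true curves differ by at most $\delta=2\hat\delta+n^{-1/2}$.

The sequence $\epsilon_\pi(\epsilon_g/k)^k$ at least halves at each step. Hence $k_n\le k(\delta)+1+\log_2(\sqrt n\delta)$, and $1/k(\delta)\le\{2+\log_2(\sqrt n\delta)\}/k_n$. Taking expectations in \eqref{eq:mod} gives the upper bound.

\subsubsection*{Step 3: lower bound}
We use laws with no censoring before $\tau$, $\P(D=1\mid Z)=\hat\pi(Z)$, and hazard
\[
K+2+\hat g(Z)+U+\theta D,\qquad |U|\le\epsilon_g,\quad 0\le\theta\le1 .
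\]
This hazard lies in $[1,2K+4]$, so the at-risk bound holds. Taking $U=0$ and comparing $\theta=0$ with a small multiple of $n^{-1/2}$ gives the first term.

For the second term let $N=k_n+1$, so that $\epsilon_\pi(\epsilon_g/N)^N<n^{-1/2}$. For a large constant $C_2$, put
\[
A=C_2N/\epsilon_g,\qquad\Delta=\epsilon_\pi/(4A),\qquad a(u)=e^{-A(|u|-\epsilon_g/2)_+},\qquad J=[-\epsilon_g,\epsilon_g].
\]
The function $\sigma=a\,(I_{J+\Delta}-I_J)$ has $\int|\sigma|\le4\Delta e^{-C_2N/2}$. Let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials on $J/2$. For $l<N$, they are bounded on $2J$ by $C_3^N\epsilon_g^{-1/2}$, with $C_3$ absolute. Put $h=I_{J/2}\sum_{l<N}p_l\int p_l\sigma$. Then $\sigma-h$ has vanishing moments of orders $0,\dots,N-1$, and $|h|\le\epsilon_\pi e^{-C_2N/4}$ if $C_2$ is large.

Let $a_0=aI_J$ and $a_1(u)=(a-h)(u+\Delta)I_J(u)$. Then $|\log(a_1/a_0)|\le\epsilon_\pi$ on $J$, and $a_1(\cdot-\Delta)-a_0=\sigma-h$. In particular $\int a_1=\int a_0\ge\epsilon_g$.

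Under the first law, $\theta=\Delta$ and $U$ given $(D=d,Z)$ has density proportional to $a_d$. Under the second, $\theta=0$ and this density is proportional to $a_0$ in both arms. Both laws are in $\mathcal Q$. Their observed laws differ only in the treated survival curve, by $e^{-t(K+2+\hat g)}\Lap(\sigma-h)(t)/\int a_0$. By Taylor's formula and the vanishing moments, this difference and its derivative are bounded on $[0,\tau]$ by
\[
\epsilon_\pi e^{-C_2N/4}(C_4\epsilon_g/N)^N\le(C_4e^{-C_2/4})^Nn^{-1/2},
\]
where $C_4$ does not depend on $C_2$. The conditional densities and atoms of $X$ are bounded below. For large $C_2$, the two samples are thus at total variation distance at most $1/2$. The risk is then at least $\Delta/4\asymp\epsilon_\pi\epsilon_g/k_n$.

If $Z$ is atomless, Lemma \ref{lem:hide} with $p=8n^2$ removes the unrecorded confounder and adds at most $1/4$ to the distance. Every resulting law is in $\mathcal Q$, because the constraints above hold pointwise. \qed

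\section{Auxiliary Results}\label{app:aux}

\subsection{Classical results}

\emph{Extended maximum principle} (Ransford, 1995, Theorem 3.6.9). Let a function be subharmonic and bounded above on a domain contained in a half-plane. If its upper limit is at most zero at all but finitely many boundary points, counting $\infty$, then it is at most zero.

\emph{H\"ormander's theorem} (H\"ormander, 1990, Theorem 4.4.2). Let $\Phi$ be subharmonic on an open set $\Omega\subset\mathbb C$, and let $\int_\Omega|q|^2e^{-2\Phi}<\infty$. Then $\bar\partial v=q$ has a solution with
\[
\int_\Omega|v|^2e^{-2\Phi}(1+|t|^2)^{-2}\le\int_\Omega|q|^2e^{-2\Phi}.
\]
If $q$ is smooth, so is $v$. The Cauchy--Pompeiu formula then gives
\begin{equation}\label{eq:pt}
|v(t)|\lesssim\|v\|_{L^2(\mathbb D)}+\sup_{\mathbb D}|q|
\end{equation}
for a disc $\mathbb D\subset\Omega$ of fixed radius centered at $t$.

\subsection{Preliminary results}

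\begin{lemma}\label{lem:harm}
For $0<\tau<A$, define on the strip $0<\Re t<A$
\[
\omega_{A,\tau}(t)=\frac2\pi\Re\arcsin\Bigl(\tan\frac{\pi\tau}{2A}\,\cot\frac{\pi t}{2A}\Bigr).
\]
This function is continuous, takes values in $[0,1]$, equals one on $(0,\tau]$, and is harmonic elsewhere. It tends to zero at every finite boundary point of the strip except $0$. As $A\to\infty$, it converges to $(2/\pi)\Re\arcsin(\tau/t)$ locally uniformly on $\Re t>0$, and
\begin{equation}\label{eq:omega}
\omega_{A,\tau}(A-s+iy)=\{1+o(1)\}\,\frac\tau A\cdot\frac{\sin(\pi s/A)}{\cos(\pi s/A)+\cosh(\pi y/A)}
\end{equation}
uniformly over the points of the strip with $s\le A/2$ or $|y|\ge A$.
\end{lemma}

\begin{lemma}\label{lem:extra}
Let $(\mu_0,\mu_1)$ and $(\mu_0^*,\mu_1^*)$ be in $\mathcal M$, let $\Delta\ge0$, and put $F(t)=e^{-\Delta t}L_1(t)L_0^*(t)-L_1^*(t)L_0(t)$. If $|F|\le e^{-\ell}$ on $[0,\tau]$, then
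\[
\Delta\le\{1+o(1)\}\,\frac{4\log\Gamma}{\tau}\sqrt{\frac H{\pi\ell}}
\]
as $\ell\to\infty$, uniformly in the measures.
\end{lemma}

\begin{lemma}\label{lem:cut}
Fix $m>0$ and $\eta\in(0,1/4)$. Put $\ell=(1+3\eta)(\log n)/2$, $\tau_1=\tau+2\eta$ and $A^2=(1+\eta)\pi\tau_1\ell/(4m)$. There are $c_0\in(0,m)$ and a complex neighborhood $\mathcal N$ of $[0,\tau]$, both independent of $n$, with the following property. For large $n$, there is a real $C^1$ function $\psi$, vanishing on $(-\infty,0]$, such that
\[
|\psi(u)|+|\psi'(u)|\le e^{-c_0A}\min\{e^{Au},\,e^{2mA-\eta u/2}\},\qquad
\sup_{\mathcal N}|1-\Lap\psi|\le n^{-(1+\eta)/2}.
\]
\end{lemma}

The last lemma is the random-cell device of Robins and Ritov (1997).

\begin{lemma}\label{lem:hide}
Let $P$ be a law with scalar $U$, and suppose the range of $Z$ splits into $p$ cells of probability $1/p$. Let $q(z,\cdot)$ be the quantile function of $U$ given $Z=z$, and let $\xi_1,\dots,\xi_p$ be independent and uniform on $(0,1)$. Define $P_\xi$ by setting $U=q(Z,\xi_l)$ on cell $l$, keeping the law of $Z$ and that of $(D,T,C)$ given $(Z,U)$. Then $P_\xi$ has no unrecorded confounder. Its observed sample, averaged over $\xi$, is within total variation distance $n^2/p$ of the observed sample from $P$.
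\end{lemma}

\subsection{Proofs of the auxiliary results}

\begin{proof}[Proof of Lemma \ref{lem:harm}]
The argument of the arcsine maps the strip conformally onto the right half-plane and sends $(0,\tau]$ to $[1,\infty)$. On that half-plane, $\Re\arcsin$ is continuous, takes values in $[0,\pi/2]$, and is harmonic off $[1,\infty)$. It equals $\pi/2$ on $[1,\infty)$ and vanishes on the imaginary axis. This gives the first claims, and the local limit follows by continuity.

In the region of \eqref{eq:omega}, $\cot(\pi t/2A)=\tan\{\pi(s-iy)/2A\}$ has modulus at most two. Its real part is the last fraction in \eqref{eq:omega}. Finally, $\Re\arcsin z=\{1+O(|z|^2)\}\Re z$ near zero, because $\arcsin$ is imaginary on the imaginary axis and has derivative $1+O(|z|^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:extra}]
Fix $\epsilon\in(0,1)$ and put $A=(1-\epsilon)(\tau/2)\sqrt{\pi\ell/H}$, so that
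\begin{equation}\label{eq:slope}
\frac{\pi\tau\ell}{2A^2}=\frac{2H}{\tau(1-\epsilon)^2}.
\end{equation}
Let $G=(L_0+L_1)(L_0^*+L_1^*)$. It is the Laplace transform of a probability measure on $[0,\infty)$, and $|F(t)|\le G(\Re t)$ for $\Re t\ge0$. Define $\nu$ by $G(A)=e^{-\nu A}$. For $A\ge\tau$, Jensen's inequality gives $G(A)\ge G(\tau)^{A/\tau}$, so $0\le\nu\le2H/\tau$. By log-convexity, $G(x)\le e^{-\nu x}$ on $[0,A]$.

Thus $|F(t)e^{\nu t}|$ is at most one on the strip $0\le\Re t\le A$, and at most $e^{2H-\ell}$ on $[0,\tau]$. The extended maximum principle on the strip with $(0,\tau]$ removed gives
\[
\log|F(t)|\le-\nu\Re t-(\ell-2H)\,\omega_{A,\tau}(t).
\]
By \eqref{eq:omega} and \eqref{eq:slope}, there are constants $b,c_1>0$, depending only on $(\epsilon,H,\tau)$, such that for large $\ell$,
\[
(\ell-2H)\,\omega_{A,\tau}(A-s+iy)\ge(2H/\tau+c_1)s\qquad(0<s\le bA,\ |y|\le bA).
\]
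On the left half of the circle $|t-A|=bA$, we therefore have $\log|F(t)|\le-\nu A-c_1(A-\Re t)$. On the right half, $\log|F|\le-\nu A$ because $G$ is nonincreasing. The sub-mean value inequality gives
\[
|F(A)|\le G(A)\,e^{-c_1bA/\pi}.
\]
Since $L_0L_0^*\ge G/(1+\Gamma)^2$ on the positive axis,
\[
e^{-\Delta A}\frac{L_1(A)}{L_0(A)}=\frac{L_1^*(A)}{L_0^*(A)}+o(1).
\]
Both ratios lie in $[1/\Gamma,\Gamma]$, so $\Delta A\le2\log\Gamma+o(1)$. Let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
Let $\Omega=\{\Re t>-\eta\}$, write $t=A-s+iy$, and put $\omega(t)=\omega_{A+\eta,\tau_1}(t+\eta)$. Define a continuous function on $\Omega$ by
\[
\Phi(t)=2ms-\ell\,\omega(t)\quad(s>0),\qquad \Phi(t)=0\quad(s\le0).
\]
We have $\pi\tau_1\ell/(2A^2)=2m/(1+\eta)<2m$. The last fraction in \eqref{eq:omega} is at most $\tan(\pi s/2A)$. So there are constants $b\in(0,1/2)$ and $c_1>0$ such that, for large $n$,
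\begin{equation}\label{eq:ridge}
\Phi\ge c_1s\qquad(0\le s\le bA,\ y\in\mathbb R).
\end{equation}

The function $\Phi$ is subharmonic. In the strip $s>0$, $\omega$ is harmonic except where it attains its maximum, so $-\omega$ is subharmonic. On the line $s=0$, $\Phi$ vanishes and is nonnegative nearby by \eqref{eq:ridge}, so the sub-mean value inequality holds there too.

Since $\ell\asymp A^2$, \eqref{eq:omega} also provides a constant $C_5$ such that $\Phi\ge mbA/2$ when $s\ge bA/2$ and $|y|\ge C_5A$. Take a smooth $\chi:\Omega\to[0,1]$ with bounded gradient, equal to one on $\{s\ge bA,\ |y|\le C_5A\}$ and to zero outside $\{s\ge bA/2,\ |y|\le(C_5+1)A\}$. On the support of $\bar\partial\chi$, we have $\Phi\ge c_2A$ for a constant $c_2>0$.

Solve $\bar\partial v=(t+1)^5\bar\partial\chi$ by H\"ormander's theorem. Then
\[
\int_\Omega|v|^2e^{-2\Phi}(1+|t|^2)^{-2}\lesssim A^{12}e^{-2c_2A},
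\]
and $\Psi=\chi-v/(t+1)^5$ is analytic on $\Omega$. Apply \eqref{eq:pt} on discs of radius $\eta/4$, using $\Phi\le2ms_+$. For some $c_3>0$,
\begin{equation}\label{eq:Psi}
|\Psi(t)|\le e^{-c_3A}(1+|t|)^{-3}e^{2m(A-\Re t)_+}\qquad(\Re t\ge-\eta/2).
\end{equation}
The terms involving $\chi$ and $\bar\partial\chi$ obey this bound because they occur only where $|t|\lesssim A$ and $s\ge bA/2-1$.

By the local limit in Lemma \ref{lem:harm}, $\omega\ge1-\eta$ on a fixed neighborhood of $[0,\tau]$ for large $n$, and $\chi=1$ there. On a smaller neighborhood $\mathcal N$, symmetric about the real axis, \eqref{eq:pt} gives
\[
|1-\Psi|\le e^{O(A)-(1-\eta)\ell}\le n^{-(1+\eta)/2},
\]
because $(1-\eta)(1+3\eta)>1+\eta$ and $A=o(\log n)$. Replacing $\Psi(t)$ by $\{\Psi(t)+\overline{\Psi(\bar t)}\}/2$ preserves both bounds and makes $\Psi$ real on the real axis.

Put $\psi(u)=(2\pi i)^{-1}\int_{\Re t=x}e^{tu}\Psi(t)\,dt$. By \eqref{eq:Psi}, this is a real $C^1$ function that does not depend on $x\ge-\eta/2$, and $\Lap\psi=\Psi$ on $\Re t>-\eta/2$. Letting $x\to\infty$ shows that $\psi(u)=0$ for $u\le0$. The choices $x=A$ and $x=-\eta/2$ give the stated bounds, for any positive $c_0<\min(c_3,m)$ and large $n$.
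\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hide}]
Under $P_\xi$, $U$ is a function of $Z$. The variables $Z_1,\dots,Z_n$ have the same law in both experiments, and fall in distinct cells with probability at least $1-n^2/p$. Given any such configuration, the $U_i$ in the mixture are independent and have the same conditional laws as under $P$. The two conditional laws of the observed sample therefore coincide.
\end{proof}

\end{document}
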